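# On the Exact Step Size Conditions for the Convergence of the Stochastic Three Points Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for the stochastic three points (STP) algorithm concern gradient norms and function values of smooth objectives. In this paper, we determine exactly when its iterates converge on convex functions, assuming neither smoothness nor bounded sublevel sets. For Gaussian or spherical directions in dimension $d\ge2$ and nonincreasing step sizes, the iterates converge almost surely to a minimizer of every convex function that has one if and only if $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2/t<\infty$. For example, $\alpha_t=(\log(t+1))^{-p}$ works exactly when $p>\frac12$. For Gaussian directions, the trajectory has finite length on every such function if and only if $\sum_t\alpha_t/t<\infty$. Both results follow from one estimate: in $T$ iterations with steps of order $\alpha$, the algorithm moves only $O(D/\alpha+\log T)$ times on average, where $D$ is the diameter of the trajectory.

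## 1 Introduction

We consider the problem
$$\min_{\theta\in\mathbb R^d}f(\theta),$$
where $f$ is convex and can be accessed only by comparing its values. One of the simplest methods for this setting is the STP algorithm of Bergou et al. (2020), a symmetric version of the random optimization method of Matyas (1965).

> **Algorithm 1: Stochastic Three Points (STP)**
>
> **Input:** a point $\theta^1$, step sizes $\{\alpha_t\}_{t\ge1}$ and a distribution $\mathcal D$. For $t=1,2,\dots$:
> 1. Draw $s_t\sim\mathcal D$ independently of the past.
> 2. If one of the trial points $\theta^t\pm\alpha_ts_t$ is strictly better than $\theta^t$, let $\theta^{t+1}$ be the better trial point. Otherwise let $\theta^{t+1}=\theta^t$.

Bergou et al. (2020) proved complexity bounds in expectation for smooth functions. El Bakkali El Kadi & Saadi (2025) began the study of individual trajectories. For smooth functions, they showed that $\nabla f(\theta^t)\to0$ almost surely under the Robbins–Monro conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. For smooth convex functions with a bounded sublevel set, they obtained almost sure rates for $f(\theta^t)$. These results leave open whether the trajectory itself converges when the minimizer is not unique, as in underdetermined least squares.

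Convergence of the iterates is known for methods that estimate gradients. Kozak et al. (2023) treat smooth convex functions, and Rando et al. (2023) treat Lipschitz convex functions with square summable steps. Wang & Feng (2022) treat smooth Łojasiewicz functions with isolated critical points. In these methods the mean step approximates a multiple of the gradient of $f$ or of a smoothing of $f$. This description is not available for STP once the step is large compared with the scale on which $f$ is nearly linear.

For direct search, the usual conclusions concern function values or stationarity along a subsequence (Solis & Wets, 1981; Gratton et al., 2015; Glasmachers, 2020). Huang & Zhang (2026) give conditions under which probabilistic direct search fails to reach stationarity. Recent work on comparison oracles designs other algorithms and bounds their query complexity (Scheinberg & Xiong, 2026; Richtárik & Mahran, 2026).

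**Our Contribution & Related Work.** We prove that the iterates of STP converge to a minimizer on the whole convex class, and we find the necessary and sufficient condition on the step sizes (Theorem 2). To our knowledge, convergence on this class was not known even under the Robbins–Monro conditions. The exact condition is much weaker than these: it admits $t^{-\gamma}$ for every $\gamma\in(0,1]$, and also logarithmic decay. For Gaussian directions, we also find the exact condition for finite length (Theorem 3). Table 1 compares the results.

The explanation lies in the third point of STP, the option of staying. Theorem 1 shows that all but logarithmically many moves are accounted for by the distance covered. Random fluctuations therefore accumulate on the time scale $\log t$, which produces the weight $1/t$ in both conditions.

Our proof borrows three ideas.

- Mean width bounds the length of self-contracted curves (Manselli & Pucci, 1991; Daniilidis et al., 2015). We need a version that tolerates accumulating noise.
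- Cutting a convex body near its centroid removes a fixed fraction of its volume (Grünbaum, 1960; Bertsimas & Vempala, 2004).
- The volume of the current sublevel set measures the progress of random search (Zabinsky & Smith, 1992; Glasmachers, 2020).

**Table 1: Almost sure guarantees for STP.** The first two rows are from El Bakkali El Kadi & Saadi (2025).

| Functions | Step sizes | Conclusion | Ref |
|---|---|---|---|
| Smooth, bounded below | $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ | $\nabla f(\theta^t)\to0$ | their Thm 2 |
| Smooth, convex, bounded sublevel set | order $t^{\beta-1}$, $0<\beta<\frac12$ | rate for $f(\theta^t)$ | their Thm 5 |
| Convex, with a minimizer | **iff** $\sum\alpha_t=\infty$, $\sum\alpha_t^2/t<\infty$ | $\theta^t\to$ a minimizer | Thm 2 |
| Convex, with a minimizer (Gaussian $\mathcal D$) | **iff** $\sum\alpha_t/t<\infty$ | finite length | Thm 3 |

## 2 Problem setup and assumptions

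**Assumption 1.** We have $d\ge2$, the function $f:\mathbb R^d\to\mathbb R$ is convex, and $\Theta^*=\operatorname{argmin}f$ is nonempty.

**Assumption 2.** $\mathcal D$ is either $N(0,I_d)$ (the *Gaussian case*) or the uniform distribution on the unit sphere (the *spherical case*).

**Assumption 3.** The step sizes are deterministic, positive and nonincreasing.

These assumptions hold throughout. The choice $N(0,I_d/d)$ only rescales the steps. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. Balls $B(x,r)$ are closed and Euclidean.

Iteration $t$ is a *move* if $\theta^{t+1}\ne\theta^t$. Let $N\le\infty$ be the number of moves, which we number from $0$. Move $n$ occurs at iteration $t_n$, uses the step $a_n=\alpha_{t_n}$, and goes from $x_n$ to $x_{n+1}$. Thus $x_0=\theta^1$. For $n\ge N$, set $t_n=\infty$, $a_n=0$ and $x_n=x_N$. Define
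$$K_n=\{f\le f(x_n)\},\qquad \mathcal G_n=\sigma(x_0,t_0,\dots,x_n,t_n),\qquad b_n=\mathbb E[x_{n+1}-x_n\mid\mathcal G_n].$$

If $x_n\notin\Theta^*$, then $x_n\in\partial K_n$ and $\operatorname{int}K_n=\{f<f(x_n)\}$. By convexity, at most one of the two trial points lies in this interior. Hence, on $\{n<N\}$ and given $\mathcal G_n$, the point $x_{n+1}$ has the law of $x_n+a_ns$, with $s\sim\mathcal D$, conditioned to lie in $\operatorname{int}K_n$.

We use the following classical facts (see Schneider, 2014, for background).

- **(F1)** If $\pi$ has a log-concave density and $K$ is convex, then $\lambda\mapsto\log\pi(z+\lambda(K-z))$ is concave on $(0,\infty)$ (Prékopa, 1973).
- **(F2)** Let $Q$ be a convex body with centroid $g$. Every closed halfspace containing $g$ contains more than a third of the volume of $Q$ (Grünbaum, 1960). Also, $g-(Q-g)/d\subset Q$ (Minkowski–Radon).
- **(F3)** A compact convex set of volume at most $u$ lies in a slab of width $Cu^{1/d}$ (a consequence of Steinhagen's inequality).
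- **(F4)** If $K$ is convex, $x\in K$ and $\lambda\ge1$, then $\operatorname{vol}(K\cap B(x,\lambda r))\le\lambda^d\operatorname{vol}(K\cap B(x,r))$.

## 3 Analysis of the number of moves

The main result of this section is Theorem 1, which rests on three lemmas. All proofs are in the Appendix.

The first lemma replaces the descent inequality of the smooth theory. For $n<N$, let $\pi_n$ be $N(x_n,a_n^2I_d)$ in the Gaussian case, and the uniform distribution on the solid ball $B(x_n,a_n)$ in the spherical case.

**Lemma 1.** *There is $C_0=C_0(d)$ such that, on $\{n<N\}$,*
$$\mathbb E[\|x_{n+1}-x_n\|^2\mid\mathcal G_n]\le da_n^2,\qquad \langle b_n,z-x_n\rangle\ge-C_0a_n^2\quad\text{for all }z\in K_n.\tag{1}$$
*Moreover, for all $z\in\operatorname{int}K_n$ and $\lambda\ge1$,*
$$\log\frac{\pi_n(z+\lambda(K_n-z))}{\pi_n(K_n)}\le d(\lambda-1)\Big(1+\frac{\langle b_n,z-x_n\rangle_+}{a_n^2}\Big).\tag{2}$$

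The second lemma says that the trajectory is self-contracted up to a diffusive error. The point $z$ in it may depend on the future.

**Lemma 2.** *There are random variables $e(i,m)\ge0$, nondecreasing in $m$, such that almost surely*
$$\|x_m-z\|\le\|x_i-z\|+e(i,m)\qquad\text{for all }i\le m\text{ and all }z\in K_m.\tag{3}$$
*For stopping times $i\le m\le\infty$ with $i$ finite,*
$$\mathbb E[e(i,m)^2\mid\mathcal G_i]\le C\,\mathbb E\Big[\sum_{i\le n<m}a_n^2\ \Big|\ \mathcal G_i\Big].\tag{4}$$

The third lemma says that a move often removes a fixed fraction of the nearby sublevel set.

**Lemma 3.** *Assume that $a_n\in[\frac12,1]$ for all $n<N$. In the spherical case, assume also that $\operatorname{diam}\Theta^*\ge8$. There is an event, "move $n$ is deep", whose probability given $\mathcal G_n$ is at least $c$ on $\{n<N\}$, with the following property. If move $n$ is deep and $n+1<N$, then*
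$$\pi_{n+1}\big((K_n\setminus K_{n+1})\cap B(x_n,4)\big)\ge c\,\pi_{n+1}(K_{n+1}).$$

**Theorem 1.** *Run Algorithm 1 for $T\ge1$ iterations with step sizes in $[\alpha/2,\alpha]$. In the spherical case, assume that $\operatorname{diam}\Theta^*\ge8\alpha$. Let $N$ be the number of moves and let $D=\operatorname{diam}\{\theta^1,\dots,\theta^{T+1}\}$. Then*
$$\mathbb E[N]\le C\Big(1+\frac{\mathbb E[D]}{\alpha}+\log T\Big).$$

**Remark 1.** Both terms are needed. By (1), we always have $\mathbb E[D]/\alpha\le\sqrt d\,\mathbb E[N]$. Lemma 4 below gives a quadratic on which at least $c\log T$ moves occur while the trajectory only diffuses. The constant $C$ does not depend on $f$. We do not track its dependence on $d$, and we claim no new complexity bound in high dimension.

## 4 Convergence analysis for the iterates

We apply Theorem 1 on each time window in which the step size changes by a factor of at most two. This gives the sufficiency in Theorem 2. The necessity comes from a single quadratic.

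**Lemma 4.** *Let $f(\theta)=(\theta_2)^2$ and $f(\theta^1)>0$. Almost surely:*

1. *$N=\infty$, and $t_n\le C^n$ for all large $n$.*
2. *If $\sum_t\alpha_t/t=\infty$, the trajectory has infinite length.*
3. *If $\sum_t\alpha_t^2/t=\infty$, the sequence $\{\theta^t\}$ does not converge.*

**Theorem 2.** *Fix $d\ge2$, a distribution as in Assumption 2, and step sizes as in Assumption 3. The following are equivalent.*

*(i) For every $f$ satisfying Assumption 1 and every $\theta^1$, the iterates of Algorithm 1 converge almost surely to a random minimizer of $f$.*

*(ii) The step sizes satisfy*
$$\sum_{t=1}^\infty\alpha_t=\infty\qquad\text{and}\qquad\sum_{t=1}^\infty\frac{\alpha_t^2}{t}<\infty.$$

## 5 Convergence analysis for the length of the trajectory

The step sizes must have an infinite sum, yet the steps that are actually taken can have a finite sum.

**Theorem 3.** *In the Gaussian case,*
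$$\mathbb E\Big[\sum_{t=1}^\infty\|\theta^{t+1}-\theta^t\|\Big]\le C\Big(\operatorname{dist}(\theta^1,\Theta^*)+\sum_{t=1}^\infty\frac{\alpha_t}{t}\Big).$$
*The trajectory has almost surely finite length, for every $f$ satisfying Assumption 1 and every $\theta^1$, if and only if $\sum_t\alpha_t/t<\infty$. In the spherical case, the same equivalence holds over the functions that have more than one minimizer.*

**Remark 2.** Take Gaussian directions and $\alpha_t=(\log(t+1))^{-p}$ with $p>0$. For $p>1$, the trajectory has finite length and converges to a minimizer. For $\frac12<p\le1$, it converges to a minimizer but can have infinite length. For $p\le\frac12$, it can diverge.

**Remark 3.** STP uses only comparisons, so all the results also hold for strictly increasing transforms of convex functions. We make no claim about the length in the spherical case when the minimizer is unique.

## A Appendix

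We begin with three geometric lemmas. For a finite set $Y$, let $W(Y)$ be the average of $\max_{y\in Y}\langle u,y\rangle$ over unit vectors $u$. This quantity is monotone in $Y$ and invariant under translations, and $0\le W(Y)\le\operatorname{diam}Y$. Set $\eta=1/(2d+2)$. The next lemma adapts the mean width argument of Manselli & Pucci (1991) and Daniilidis et al. (2015).

**Lemma 5.** *Suppose that $\|y_m-y_k\|\le\|y_0-y_k\|+\eta\|y_m-y_0\|$ for all $1\le m\le k\le q$. Then*
$$W(\{y_0,\dots,y_q\})-W(\{y_1,\dots,y_q\})\ge c\|y_1-y_0\|.$$

*Proof.* We may assume that $y_0=0\ne y_1$. The case $m=1$ gives $\|y_1\|\le2\|y_k\|+\eta\|y_1\|$, so $\|y_k\|\ge\|y_1\|/4$ for $k\ge1$. Squaring the hypothesis gives $\langle y_m,y_k\rangle\ge-\eta\|y_m\|\|y_k\|$.

Let $v$ be the point of least norm in the convex hull of the vectors $y_k/\|y_k\|$. It is a convex combination of at most $d+1$ of them, so $\|v\|^2\ge\frac1{d+1}-\eta=\eta$. By minimality, $\langle v/\|v\|,y_k\rangle\ge\sqrt\eta\,\|y_k\|$. Hence every unit vector $u$ within distance $\sqrt\eta/2$ of $-v/\|v\|$ satisfies
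$$\max_{k\ge1}\langle u,y_k\rangle\le\langle u,y_0\rangle-\sqrt\eta\,\|y_1\|/8.$$
Averaging over $u$ proves the claim. ∎

**Lemma 6.** *Let $Q'\subset Q$ be convex bodies, let $g$ be the centroid of $Q$, and let $0<\tau<1$. If $\operatorname{vol}Q'\ge(1-\tau^d/3)\operatorname{vol}Q$, then $g+(1-\tau)(Q-g)\subset Q'$.*

*Proof.* Let $y\in g+(1-\tau)(Q-g)$. The body $y+\tau(Q-g)$ lies in $Q$ and has centroid $y$. If $y\notin Q'$, some closed halfspace contains $y$ and misses $Q'$. Then (F2) gives $\operatorname{vol}(Q\setminus Q')>\tau^d\operatorname{vol}Q/3$, a contradiction. ∎

**Lemma 7.** *Let $a\in[\frac12,1]$. Suppose that a convex set $Q$ contains a measurable set $E\subset B(x,a)$ and a point $z$ with $2\le\|z-x\|\le4$. Then $\operatorname{area}(Q\cap\partial B(x,a))\ge c\operatorname{vol}E$.*

*Proof.* Since $E\subset B(z,5)$, the set $E$ subtends a solid angle of at least $c\operatorname{vol}E$ at $z$. Each segment from $z$ to $E$ meets $Q\cap\partial B(x,a)$ at distance at least $1$ from $z$. Radial projection onto the unit sphere around $z$ is $1$-Lipschitz at such distances, so it does not increase area. ∎

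### Proof of Lemma 1

Translate and scale so that $x_n=0$ and $a_n=1$, and drop the index $n$. For $z\in K$, put $K^\lambda=z+\lambda(K-z)$ and $\varphi(\lambda)=\log\pi(K^\lambda)$. This function is nondecreasing, and it is concave by (F1). Its left derivative therefore satisfies
$$\varphi'(1-)\ge0,\qquad\varphi(\lambda)-\varphi(1)\le(\lambda-1)\varphi'(1-)\quad\text{for }\lambda\ge1.\tag{5}$$

*Gaussian case.* Up to a constant factor, $\pi(K^\lambda)=\lambda^d\int_Ke^{-\|z+\lambda(y-z)\|^2/2}\,dy$. Let $\sigma^2$ be the conditional second moment of the move. Differentiating gives
$$\varphi'(1)=d-\sigma^2+\langle b,z\rangle.$$
The choice $z=0$ yields $\sigma^2\le d$. The other claims follow from (5).

*Spherical case.* The second moment equals $1$. Write $B=B(0,1)$, $A=\operatorname{area}(\partial B\cap\operatorname{int}K)$ and $V=\operatorname{vol}(K\cap B)$. Taking the cone with vertex $0$ shows that $A\le dV$.

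Let $z\in\operatorname{int}K$. We have $\operatorname{vol}(B\cap K^\lambda)=\lambda^d\operatorname{vol}\big(K\cap(z+(B-z)/\lambda)\big)$. At $\lambda=1$, the moving sphere on the right has normal velocity $\langle z,u\rangle-1$ at $u\in\partial B$. If $\partial K\cap\partial B$ has zero area, dominated convergence gives
$$\varphi'(1-)=d+\frac AV\big(\langle b,z\rangle-1\big).\tag{6}$$
In general, the sets $\partial K^\lambda$ are pairwise disjoint, so all but countably many of them meet $\partial B$ in zero area. Apply the same computation to such $K^\lambda$ and let $\lambda\uparrow1$. Since $K^\lambda$ increases to $\operatorname{int}K$, we obtain (6) again. Now (2) follows from (5) and $A\le dV$.

If $\|z\|\le2$, then $\langle b,z\rangle\ge-2$. Otherwise $\operatorname{int}K$ contains a point of norm $2$, and Lemma 7 gives $A\ge cV$. Then (5) and (6) give $\langle b,z\rangle\ge-d/c$. The bound extends to all $z\in K$ by continuity. ∎

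### Proof of Lemma 2

Put $\xi_n=x_{n+1}-x_n-b_n$ and $u_n=\max_{i\le l\le n}\|x_l-x_i\|$. With the convention $0/0=0$, let $\varepsilon$ be the largest of
$$\Big(\sum_{i\le n<m}\big(\|x_{n+1}-x_n\|^2+2C_0a_n^2\big)\Big)^{1/2},\qquad \sup_{l\le m}\Big\|\sum_{i\le n<l}\xi_n\Big\|,\qquad \sup_{l\le m}\Big|\sum_{i\le n<l}\frac{\langle\xi_n,x_n-x_i\rangle}{u_n}\Big|.$$
Define $e(i,m)=9\varepsilon$. The last two sums are martingales in $l$, and their increments have conditional second moments at most $da_n^2$. Thus (4) follows from (1) and Doob's inequality.

Now let $m$ be finite and $z\in K_m$, so that $z\in K_n$ for all $n\le m$. Put $r=\|x_i-z\|$ and $y=\max_{i\le l\le m}\|x_l-z\|$. For $i\le l\le m$, expanding the squares and using (1) gives
$$\|x_l-z\|^2\le r^2+\varepsilon^2+2\sum_{i\le n<l}\langle\xi_n,x_i-z\rangle+2\sum_{i\le n<l}\langle\xi_n,x_n-x_i\rangle.$$
The first sum is at most $\varepsilon r$. Since $u_n$ is nondecreasing, summation by parts bounds the second sum by $2\varepsilon u_m\le4\varepsilon y$. Hence $y^2\le(r+\varepsilon)^2+8\varepsilon y$, which implies $y\le r+9\varepsilon$. ∎

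### Proof of Lemma 3

Let $Q=K_n\cap B(x_n,4)$, let $g$ be its centroid, and put $Q^-=g+\frac{15}{16}(Q-g)\subset\operatorname{int}K_n$. Call move $n$ *deep* if $x_{n+1}\in Q^-$.

In the Gaussian case, $\pi_n(Q^-)\ge c\operatorname{vol}Q$. By (F4) and the decay of the density, $\pi_n(K_n)\le C\operatorname{vol}Q$. So the move is deep with conditional probability at least $c$.

In the spherical case, $Q$ contains a point at distance $4$ from $x_n$, because $K_n\supset\Theta^*$. Hence $Q^-$ contains a point at distance between $\frac72$ and $4$ from $x_n$. It also contains a point within distance $\frac14$ of $x_n$. Shrinking $Q^-$ by the factor $\frac1{32}$ about the latter point gives a subset of $Q^-\cap B(x_n,\frac12)$ of volume $c\operatorname{vol}Q$. By Lemma 7, the sphere $\partial B(x_n,a_n)$ meets $Q^-$ in area at least $c\operatorname{vol}Q$. By the cone bound, it meets $K_n$ in area at most $C\operatorname{vol}Q$. Again the move is deep with conditional probability at least $c$.

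Suppose that the move is deep and $n+1<N$. The body $x_{n+1}+\frac1{16}(Q-g)$ lies in $Q\cap B(x_{n+1},\frac12)$, and its centroid $x_{n+1}$ lies on $\partial K_{n+1}$. By (F2), at least a third of its volume is outside $K_{n+1}$. Therefore $\pi_{n+1}(Q\setminus K_{n+1})\ge c\operatorname{vol}Q$. On the other hand, (F4) and $\|x_{n+1}-x_n\|\le4$ give $\pi_{n+1}(K_{n+1})\le\pi_{n+1}(K_n)\le C\operatorname{vol}Q$. ∎

### Proof of Theorem 1

Scale so that $\alpha=1$. Only the first $T$ iterations are considered, so $N\le T$. We use a small parameter $\delta\in(0,\eta/4)$ and a large parameter $\rho\ge4d$, both fixed at the end. The constants $C,c$ do not depend on them. Put
$$\nu=\rho^{-1/(d+1)},\qquad L=\lceil\nu\rho^2\rceil\le2\nu\rho^2,\qquad M=\lceil N/L\rceil,\qquad y_k=x_{kL}.$$
For $k<M$, *block $k$* consists of the moves $n$ with $kL\le n<(k+1)L$. Note that $\{k<M\}\in\mathcal G_{kL}$. Call the block *long* if $\|x_n-y_k\|>\rho$ for some $n\in[kL,(k+1)L]$. We charge the long blocks to the diameter, and the other blocks to a loss of volume.

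**Step 1: counting the long blocks.** Call block $k$ *quiet* if
$$e(kL,(k+\ell)L)\le\delta\rho\,\ell^{2/3}\qquad\text{for all }\ell\ge1.$$
Apply (4) and Chebyshev's inequality at $\ell=2^h$, and use the monotonicity of $e$. This gives
$$\mathbb P(k\text{ is not quiet}\mid\mathcal G_{kL})\le C\sum_{h\ge0}\frac{2^hL}{\delta^2\rho^22^{4h/3}}\le\frac{C\nu}{\delta^2}.\tag{7}$$

Let $\Gamma$ be the set of blocks that are both long and quiet. For $k\in\Gamma$, inequality (3) with $z=y_{k+1}$ gives $\rho<2\|y_{k+1}-y_k\|+\delta\rho$. Hence
$$\|y_{k+1}-y_k\|\ge\rho/4.\tag{8}$$

Call an integer interval $I=[k,m)\subset[0,M)$ *stalled* if $k$ is quiet and $\eta\|y_m-y_k\|<\delta\rho|I|^{2/3}$. By (3) with $z=y_m$, a stalled interval satisfies
$$\operatorname{diam}\{y_k,\dots,y_m\}\le C\delta\rho|I|^{2/3}.\tag{9}$$

Scan any interval $[p,q)\subset[0,M)$ from left to right. If the current index $k$ starts a stalled interval $[k,m)$ with $m\le q$, set one such interval aside and continue from $m$. Otherwise continue from $k+1$.

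Suppose that $k\in\Gamma\cap[p,q)$ lies in none of the intervals set aside. Then $e(kL,mL)\le\eta\|y_m-y_k\|$ for all $m\in(k,q]$. By (3), Lemma 5 and (8),
$$W(\{y_k,\dots,y_q\})-W(\{y_{k+1},\dots,y_q\})\ge c\rho.$$
Summing over such $k$, we obtain
$$|\Gamma\cap[p,q)|\le\frac C\rho\operatorname{diam}\{y_p,\dots,y_q\}+\sum_{I\text{ set aside}}|\Gamma\cap I|.\tag{10}$$

Let $\gamma_h$ be the largest value of $|\Gamma\cap I|/|I|$ over stalled intervals with $|I|\le2^h$, or $0$ if there are none. Since $\delta<\eta/4$, (8) gives $\gamma_0=0$. Split a stalled interval with $2^{h-1}<|I|\le2^h$ into two intervals of length at most $2^{h-1}$, and apply (10) to each. By (9),
$$|\Gamma\cap I|\le C\delta|I|^{2/3}+\gamma_{h-1}|I|.$$
Thus $\gamma_h\le\gamma_{h-1}+C\delta2^{-h/3}$, and so $\sup_h\gamma_h\le C\delta$. Applying (10) to $[0,M)$ now gives $|\Gamma|\le CD/\rho+C\delta M$. Together with (7), this yields
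$$\mathbb E[\text{number of long blocks}]\le C\,\mathbb E[D]+C(\delta+\nu/\delta^2)\,\mathbb E[M].\tag{11}$$

**Step 2: staying in a ball costs volume.** Fix $k$, work on $\{k<M\}$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_{kL}]$. Let $J_k$ be the set of moves $n$ of block $k$ such that $x_{kL},\dots,x_n\in B(y_k,\rho)$. This is a nonempty interval, and $\{n\in J_k\}\in\mathcal G_n$. Let $n^*$ be its last element. For $n\in J_k$, define
$$Q_n=K_n\cap B(y_k,2\rho),\qquad h_n=\max_{z\in Q_n}\langle b_n,z-x_n\rangle\ge0,\qquad\Lambda_k=\log\frac{\operatorname{vol}Q_{kL}}{\operatorname{vol}Q_{n^*}}.$$

We first bound the sum of the $h_n$ from above. Divide $J_k$ into phases, starting a new phase whenever $\operatorname{vol}Q_n$ falls below $1-2^{-d}/3$ times its value at the start of the current phase. There are at most $1+C\Lambda_k$ phases.

Let $n$ belong to a phase whose initial body has centroid $g$, and let $z\in Q_n$. The point $g$ is $\mathcal G_n$-measurable. By (F2) and Lemma 6 with $\tau=\frac12$, the point $z'=g-(z-g)/(2d)$ lies in $Q_n$. Since $g=(2dz'+z)/(2d+1)$, inequality (1) gives
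$$\langle b_n,g-x_n\rangle\ge\frac{h_n}{2d+1}-C_0.$$
Consequently,
$$\mathbb E\big[\|x_{n+1}-g\|^2-\|x_n-g\|^2\mid\mathcal G_n\big]\le-c\,h_n+C.$$
Over one phase, the increments inside this expectation telescope to at least $-9\rho^2$. Summing over $J_k$ and using $L\le2\rho^2$, we get
$$\mathbb E_k\sum_{n\in J_k}h_n\le C\rho^2(1+\mathbb E_k\Lambda_k).\tag{12}$$

Next we bound $h_{n+1}$ from below. Put $\tau=\nu^2$. Suppose that $n,n+1\in J_k$, that move $n$ is deep, and that
$$\operatorname{vol}Q_{n+1}\ge(1-\tau^d/3)\operatorname{vol}Q_n.\tag{13}$$
Now let $g$ be the centroid of $Q_n$. By Lemma 6, $g\in\operatorname{int}Q_{n+1}$, and the set $g+(1-\tau)^{-1}(K_{n+1}-g)$ contains $Q_n$. This set therefore contains both $K_{n+1}$ and $K_n\cap B(x_n,4)$. Lemma 3 and (2) give
$$\log(1+c)\le\frac{d\tau}{1-\tau}(1+4h_{n+1}).$$
For $\rho$ large enough, it follows that $h_{n+1}\ge c/\tau$.

Condition (13) fails for at most $3\tau^{-d}\Lambda_k$ indices $n\in J_k\setminus\{n^*\}$. So the number of deep moves in $J_k$ is at most
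$$1+3\tau^{-d}\Lambda_k+C\tau\sum_{n\in J_k}h_n.$$
By Lemma 3, the conditional mean of this number is at least $c\,\mathbb E_k|J_k|$. Our choices give $1\le\tau^{-d}=\tau\rho^2\le\nu L$. Hence (12) yields
$$\mathbb E_k|J_k|\le C\nu L\,(1+\mathbb E_k\Lambda_k).\tag{14}$$

**Step 3: the total loss of volume.** Let $v_k=\operatorname{vol}(K_{kL}\cap B(y_k,2\rho))$, and let $P_k$ be the total length of the moves of block $k$. We have
$$B(y_{k+1},2\rho)\subset B(x_{n^*},2\rho+P_k),\qquad B(x_{n^*},\rho)\subset B(y_k,2\rho).$$
By (F4), $v_{k+1}\le(2+P_k/\rho)^d\operatorname{vol}Q_{n^*}$. Thus
$$\Lambda_k\le\log(v_k/v_{k+1})+d\log(2+P_k/\rho).\tag{15}$$
By (1) and Jensen's inequality, the last term has conditional mean at most $C\log\rho$. Also $v_0\le C\rho^d$. It remains to bound $v_M$ from below.

For $0<u\le1$, let
$$E_u=\big\{y:\operatorname{vol}(\{f\le f(y)\}\cap B(y,2\rho))\le u\big\}.$$
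Let $U$ be a closed unit lattice cube. The set $E_u\cap U$ is covered by the nested convex sets $U\cap\{f\le f(y)\}$ with $y\in E_u\cap U$, and each of them has volume at most $u$. We claim that, given the past, a trial point lies in $E_u$ with probability at most $Cu^{1/(2d)}$.

- In the Gaussian case, $\operatorname{vol}(E_u\cap U)\le u$, and the suprema of the density over the cubes have a bounded sum.
- In the spherical case, only boundedly many cubes meet the sphere. By (F3), each of the nested sets lies in a slab of width $Cu^{1/d}$. Since $d\ge2$, a slab of width $w$ has probability at most $C\sqrt w$. The bound passes to the nested union.

If $N\ge1$, then $y_M$ is one of the $2T$ trial points. Hence $\mathbb P(N\ge1,\ v_M\le u)\le CTu^{1/(2d)}$, which gives $\mathbb E[\mathbf 1_{N\ge1}\log(1/v_M)]\le C(1+\log T)$. Summing (15), we conclude that
$$\mathbb E\sum_{k<M}\Lambda_k\le C(\log\rho+\log T)+C\log\rho\ \mathbb E[M].\tag{16}$$

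**Step 4: conclusion.** A block that is neither long nor last has $|J_k|=L$. Combining (11), (14) and (16) gives
$$\mathbb E[M]\le C\big(\mathbb E[D]+\log\rho+\log T\big)+C\big(\delta+\nu/\delta^2+\nu\log\rho\big)\mathbb E[M].$$
Choose first $\delta$ and then $\rho$, depending only on $d$, so that the coefficient of $\mathbb E[M]$ on the right is at most $\frac12$. Since $M\le T$ and $N\le LM$, the theorem follows. ∎

### Proof of Lemma 4

Put $r_t=|\theta^t_2|$ and $w_t=\min(1,r_t/\alpha_t)$. Both are almost surely positive. Iteration $t$ is a move exactly when $0<\alpha_t|s_{t,2}|<2r_t$, which has conditional probability at least $cw_t$. Between moves, $w_t$ is nondecreasing.

For $0<u\le\frac12$, the event $w_{t+1}\le uw_t$ forces $\big||s_{t,2}|-r_t/\alpha_t\big|\le uw_t$. This has probability at most $Cuw_t$ if $r_t/\alpha_t\le\frac12$, and at most $C\sqrt u$ otherwise. Given a move, its probability is therefore at most $C\sqrt u$. So each move multiplies $w_t^{-1/4}$ by a factor of conditional mean at most $C$.

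The waiting time for the next move has conditional mean at most $C/w_t$. By Jensen's inequality and subadditivity of $x^{1/4}$, we get $\mathbb E[t_n^{1/4}]\le C^{n+1}w_1^{-1/4}$. The Borel–Cantelli lemma gives an integer $m=m(d)\ge2$ such that, almost surely, $t_n\le m^n$ for all large $n$. This proves the first claim.

Let $p\in\{1,2\}$ and suppose that $\sum_t\alpha_t^p/t=\infty$. By monotonicity, $\sum_t\alpha_t^p/t\le m\sum_{n\ge0}\alpha_{m^n}^p$, so $\sum_na_n^p=\infty$ almost surely.

Write the increment of the first coordinate at move $n$ as $a_n\zeta_n$. Conditioning on a move only imposes an upper bound on $|s_{t,2}|$. Hence $|s_{t,2}|\le\frac12$ with conditional probability at least $c$, and it follows that $\mathbb P(|\zeta_n|\ge\frac12\mid\mathcal G_n)\ge c$. Lévy's extension of the Borel–Cantelli lemma to bounded nonnegative variables gives $\sum_n|a_n\zeta_n|^p=\infty$ almost surely. For $p=1$, this is the second claim.

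For $p=2$, condition on all the pairs $(|s_{t,1}|,s_{t,2})$. They determine the times of the moves and the numbers $|a_n\zeta_n|$, while the signs of the $\zeta_n$ remain independent and fair. A series with such signs diverges almost surely when its terms are not square summable. ∎

### Proof of Theorem 2

**(i) implies (ii).** Lemma 4 shows that $\sum_t\alpha_t^2/t<\infty$ is necessary. If $\sum_t\alpha_t<\infty$, the expected length of the trajectory is at most $\sqrt d\sum_t\alpha_t$. Then (i) fails for any initial point farther than this from $\Theta^*$.

**(ii) implies (i).** Note that $\alpha_t\to0$. Write $f^*=\min f$.

*Step 1: almost surely, $f(\theta^t)\to f^*$ if the trajectory is bounded.* Fix $\epsilon,r>0$ and a ball $B^*$ of positive radius on which $f\le f^*+\epsilon$. Let
$$A_t=\{\|\theta^t\|\le r,\ f(\theta^t)\ge f^*+2\epsilon\}.$$
On $A_t$, the distances from $\theta^t$ to the points of $B^*$ lie between two positive constants. So there is $\kappa>0$, independent of $t$, with the following property. On $A_t$, with conditional probability at least $\kappa$, we have $s_t=\lambda(y-\theta^t)$ for some $y\in B^*$ and $\lambda\in[\kappa,1/\kappa]$.

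When this happens and $\alpha_t\le\kappa$, convexity gives $f(\theta^{t+1})\le f(\theta^t)-\kappa\epsilon\alpha_t$. Hence $\sum_t\alpha_t\mathbb P(A_t)<\infty$. Since $\sum_t\alpha_t=\infty$, we get $\mathbb P(\bigcap_tA_t)=0$. Taking $r$ and $1/\epsilon$ through the integers proves the claim, because $f(\theta^t)$ is nonincreasing.

If $\Theta^*$ is a single point, all sublevel sets are bounded and the theorem follows. Otherwise, in the spherical case, we restart the algorithm at a deterministic time at which $8\alpha_t\le\operatorname{diam}\Theta^*$. The shifted step sizes still satisfy (ii). We may thus assume that either $\mathcal D$ is Gaussian or $8\alpha_1\le\operatorname{diam}\Theta^*$.

*Step 2: the steps that are used are square summable.* Put $R=\operatorname{dist}(\theta^1,\Theta^*)$ and $S_p=\sum_t\alpha_t^p/t$. For $j\ge0$, let $\beta_j=2^{-j}\alpha_1$ and consider the finite window
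$$I_j=\{t:\beta_j/2<\alpha_t\le\beta_j\}.$$
Let $n_j$ be the number of moves with step larger than $\beta_j$. This is a bounded stopping time for $(\mathcal G_n)$. Put $N_j=n_{j+1}-n_j$ and $D_j=\operatorname{diam}\{x_n:n_j\le n\le n_{j+1}\}$. Let $\ell_j=1+\log|I_j|$, or $\ell_j=0$ if $I_j$ is empty. Theorem 1 and the Markov property give
$$\mathbb E[N_j]\le C\big(\mathbb E[D_j]/\beta_j+\ell_j\big).\tag{17}$$
For nonempty $I_j$ we have $\ell_j\le2\sum_{t\le\max I_j}1/t$, and $t\le\max I_j$ implies $\beta_j<2\alpha_t$. Exchanging the order of summation gives
$$\sum_j\beta_j^p\ell_j\le CS_p\qquad\text{for }p=1,2.\tag{18}$$

Fix $q$ and let $V=\mathbb E\sum_{n<n_q}a_n^2<\infty$. Lemma 2, with $z$ the minimizer nearest to $\theta^1$, gives $\mathbb E[D_j]\le2R+C\sqrt V$ for $j<q$. By (17) and (18),
$$V\le\sum_{j<q}\beta_j^2\,\mathbb E[N_j]\le C\big(\alpha_1R+\alpha_1\sqrt V+S_2\big).$$
Since $\alpha_1^2\le S_2$, this implies $V\le C(R^2+S_2)$. Letting $q\to\infty$ and using Lemma 2 again, we obtain
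$$\mathbb E\sum_na_n^2\le C(R^2+S_2),\qquad\mathbb E\big[\operatorname{diam}\{\theta^t:t\ge1\}\big]\le C\big(R+\sqrt{S_2}\big).\tag{19}$$
This step did not use $\sum_t\alpha_t=\infty$.

*Step 3: convergence.* We conclude by the usual quasi-Fejér argument (Combettes & Pesquet, 2015). For $z\in\Theta^*$, (1) gives
$$\mathbb E[\|x_{n+1}-z\|^2\mid\mathcal G_n]\le\|x_n-z\|^2+Ca_n^2.$$
By (19), the supermartingale $\|x_n-z\|^2-C\sum_{i<n}a_i^2$ is bounded below by an integrable variable. So $\|\theta^t-z\|$ converges almost surely. Using a countable dense subset of $\Theta^*$, this holds almost surely for all $z\in\Theta^*$ at once.

The trajectory is thus bounded, and by Step 1 it has a cluster point $z\in\Theta^*$. For this $z$, the limit of $\|\theta^t-z\|$ is zero. ∎

### Proof of Theorem 3

The necessity follows from Lemma 4. Suppose that $S_1<\infty$. In the spherical case, restart the algorithm as above so that $8\alpha_1\le\operatorname{diam}\Theta^*$. We keep the notation of the preceding proof and put $H=R+S_1$.

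Since $\alpha_1\le S_1$ and $S_2\le\alpha_1S_1\le S_1^2$, inequalities (17)–(19) apply, and they give $\beta_j\mathbb E[N_j]\le CH$ for every $j$. Let $z_j=x_{n_j}$ and $e_j=e(n_j,\infty)$. By (4),
$$\mathbb E[e_j^2]\le C\sum_{i\ge j}\beta_i^2\,\mathbb E[N_i]\le CH\beta_j\le CH^22^{-j}.$$
Hence $\sum_j\mathbb E[e_j]\le CH$.

By (3), we have $\|z_m-z_k\|\le\|z_j-z_k\|+e_j$ for $j<m\le k$. In particular, $\|z_{j+1}-z_j\|\le2\|z_m-z_j\|+e_j$ for all $m>j$. There are two cases for each $j$.

- If $\|z_{j+1}-z_j\|\ge3e_j/\eta$, then $e_j\le\eta\|z_m-z_j\|$ for all $m>j$. Lemma 5 then applies to $z_j,\dots,z_q$ for every $q>j$.
- Otherwise, $\|z_{j+1}-z_j\|\le Ce_j$.

Summing over $j<q$ and letting $q\to\infty$, we get
$$\sum_j\|z_{j+1}-z_j\|\le C\operatorname{diam}\{\theta^t:t\ge1\}+C\sum_je_j.$$
Inequality (3) with $z=z_{j+1}$ also gives $D_j\le2(\|z_{j+1}-z_j\|+e_j)$. By (19), it follows that $\sum_j\mathbb E[D_j]\le CH$. Finally, (1), (17) and (18) yield
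$$\mathbb E\sum_t\|\theta^{t+1}-\theta^t\|\le\sqrt d\sum_j\beta_j\,\mathbb E[N_j]\le C\sum_j\big(\mathbb E[D_j]+\beta_j\ell_j\big)\le CH.\qquad∎$$
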